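\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rc}{\overline{\mathcal{R}}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf Throughput optimality of monotone distributed routing:\\
an elementary proof by running maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

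\begin{document}
\maketitle

\begin{abstract}
The paper gives an elementary proof of the dichotomy of Como, Lovisari,
and Savla for single-commodity dynamical flow networks with constant
inflows and monotone distributed routing, in which every node has a path
to a destination. If every cut has more capacity than inflow, the
densities stay away from their buffer capacities. If some cut has less,
or if some cut is critical and the routing is strongly monotone, then all
links leaving the nodes of some cut approach their buffer capacities
together. The proof evaluates the vector field at the running maximum and
at the lower and upper limits of a single trajectory. It needs no
contraction principle and neither Kamke's nor LaSalle's theorem. In the
first case an equilibrium exists, and it attracts all trajectories if it
is unique. Uniqueness holds if each flow is strictly increasing in the
density of the sending link at all positive, uncongested densities. A
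two-link example shows that strictness almost everywhere, as in the
original statement, does not suffice for this one claim.
\end{abstract}

\section{Introduction}

A routing rule in a transportation or communication network usually sees
only a few neighboring links, whereas the throughput that the network can
sustain is determined by its cuts. A basic question in the control of
such networks is which local rules reach this global limit.

Como, Lovisari, and Savla \cite{CLS} gave an answer for dynamical flow
networks, in which link densities evolve by mass conservation. Their main
result \cite[Theorem~1]{CLS} is a dichotomy for monotone distributed
routing policies. When all cuts have spare capacity, no buffer ever
fills, and under a strictness condition the densities converge to a
unique equilibrium. When some cut is overloaded, the buffers on the
origin side of a cut fill simultaneously. The proof has two strands. One
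establishes an $l_1$-contraction principle, determines when it is strict,
and applies LaSalle's theorem. The other classifies the limiting states
of the links along a convergent trajectory. Kamke's comparison theorem
supplies such a trajectory, the one that starts from the empty network.

In this paper we prove the dichotomy from one observation. If a density
has risen above its initial value, then its drift is nonnegative \emph{at
the running maximum of the trajectory}. The running maximum converges
whatever the trajectory does, and summing these drifts over the links
that fill up produces the cut at once. The same reasoning shows that the
drift is nonpositive at the lower limit of a trajectory and nonnegative
at its upper limit. What remains is static. We never compare two moving
trajectories, and we use nothing from the theory of differential
equations beyond existence and continuation of solutions.

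One claim of \cite[Theorem~1]{CLS} needs a correction. Strong
monotonicity is defined there by strict inequalities at \emph{almost
every} point, and we show that this allows a continuum of equilibria. We
prove convergence to a unique equilibrium when one family of these
inequalities, monotonicity in the density of the sending link, is strict
on every line of positive, uncongested densities. All other claims of the
theorem are proved under the original hypotheses or weaker ones. We do
not treat the finer descriptions of overload in
\cite[Propositions~1 and~2]{CLS}.

The model of \cite{CLS} grew out of \cite{CSADF} and is related to
back-pressure routing \cite{TE}. The later stability theory of monotone
flow networks in \cite{LCRS} and \cite[Theorem~6]{Como} also rests on
order preservation and $l_1$ contraction. It shows that strictness is
needed only along paths to the exits, a principle that we use too. A
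dichotomy between equilibria and unbounded trajectories for general
weakly contracting systems is given in \cite{JCB}; it does not involve
cuts. Earlier convergence results for compartmental and cooperative
systems include \cite{MKO,Jiang}.

Our tools have classical sources. That a supremum of subsolutions is a
subsolution is the idea behind Perron's method. Lemma~\ref{lem:limits} is
a form of the fluctuation argument of \cite{HHG} and of the half-relaxed
limits of \cite{BP}. Lemma~\ref{lem:unique} is the injectivity argument
for M-functions \cite{Rheinboldt}; see also \cite{BGH}. A mass balance
over the congested links appears, along convergent trajectories, at the
end of the proof of \cite[Lemma~4]{CLS} and in \cite[Example~1]{Como}.
Our contribution is to take this balance at the running maximum, and to
show that these tools suffice for the whole dichotomy. Everything we use
is proved below.

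Sec.~\ref{sec:example} shows the idea and the counterexample on two
links. Sec.~\ref{sec:model} describes the model, Sec.~\ref{sec:main}
states the theorem, and Sec.~\ref{sec:proofs} proves it.
Sec.~\ref{sec:conclusion} concludes.

We end with some notation. Inequalities, minima, suprema, and lower and
upper limits of vectors are taken entry by entry. We write
$s^+=\max\{s,0\}$ and give $[0,+\infty]$ its usual compact topology. A
network $\G=(\V,\E,C)$ is a finite directed multigraph without
self-loops, with capacities $C_e\in(0,+\infty]$. Link $e$ goes from node
$\sigma_e$ to node $\tau_e$.

\section{A motivating example}\label{sec:example}

Take two links in series, with capacities $2$, infinite buffers, and
inflow $1$:
\[
\dot\rho_1=1-\phi(\rho_1,\rho_2),\qquad
\dot\rho_2=\phi(\rho_1,\rho_2)-\psi(\rho_2).
\]
Here $\phi$ and $\psi$ are continuous, $\phi$ is nondecreasing in
$\rho_1$ and nonincreasing in $\rho_2$, and
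$\phi(+\infty,s)=\psi(+\infty)=2$ and $\phi(s,+\infty)=0$ for finite $s$.

Let $m_i(t)$ be the maximum of $\rho_i$ on $[0,t]$. If $\rho_1$ is
unbounded, then for large $t$ it attains $m_1(t)$ at a moment when
$\dot\rho_1\ge0$. At that moment $\rho_2\le m_2(t)$, so
$\phi(m(t))\le1$. Likewise, if $\rho_2$ is unbounded, then
$\psi(m_2(t))\le\phi(m(t))$ for large $t$. Letting $t\to\infty$ gives
$2\le1$ if only $\rho_1$ is unbounded, $2\le0$ if only $\rho_2$ is, and
$2\le1$ if both are. So the trajectory is bounded. We did not need to
know whether the two densities are large at the same times.

The same network shows what strictness almost everywhere fails to
guarantee. Put $\theta(s)=(1-|s-1|/2)^+$, $\chi(s)=\min\{(s-2)^+,1\}$,
and
\begin{equation}\label{eq:counter}
\begin{gathered}
a=\rho_1-\theta(\rho_2)\chi(\rho_1),\qquad r=\frac{a}{1+\rho_2},\\
\phi=\frac{2r}{1+r},\qquad \psi=\frac{2\rho_2}{1+\rho_2}.
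\end{gathered}
\end{equation}
The flows $\phi,\psi$ are Lipschitz, have the required limits, and vanish
when the sending link is empty. Clearly $\psi'>0$. Almost everywhere,
\[
\frac{\partial a}{\partial\rho_1}\ge1-\theta(\rho_2)>0,\qquad
\frac{\partial r}{\partial\rho_2}
=-\frac{a+(1+\rho_2)\theta'\chi}{(1+\rho_2)^2}<0.
\]
For the last inequality, note that $a\ge\min\{\rho_1,2\}$, and that
$\theta'\chi\ne0$ only if $\rho_1>2$ and $\rho_2<3$, in which case
$|(1+\rho_2)\theta'\chi|<2$. Thus $\partial\phi/\partial\rho_1>0$ and
$\partial\phi/\partial\rho_2<0$ almost everywhere. Yet $\phi=\psi=1$ on
the segment $[2,3]\times\{1\}$, so every point of that segment is an
equilibrium.

\section{Dynamical flow networks with monotone distributed routing}
\label{sec:model}

We follow the notation of \cite{CLS}. Let $\E_v^+$ be the set of links
leaving node $v$. The nodes without outgoing links form the set $\D$ of
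\emph{destinations}. Each $v\notin\D$ receives a constant inflow
$\lambda_v\ge0$, and those with $\lambda_v>0$ form the set $\O$ of
\emph{origins}. A \emph{cut} is a non-empty set $\U\subseteq\V\setminus\D$.
We write
\begin{gather*}
\E_\U^+=\{e:\sigma_e\in\U\},\qquad
\partial_\U^+=\{e\in\E_\U^+:\tau_e\notin\U\},\\
\lambda_\U=\sum\nolimits_{v\in\U}\lambda_v,\qquad
C_\U=\sum\nolimits_{e\in\partial_\U^+}C_e.
\end{gather*}

\begin{assumption}\label{ass}
Every node has a directed path to a destination.
\end{assumption}

Attach an \emph{entry link} $e_v$ to each origin $v$ and an \emph{exit
link} $e^d$ to each destination $d$. These links form the sets
$\E_\O^-$ and $\E_\D^+$ and are not part of $\E$. For
$e\in\E\cup\E_\O^-$, let $\E_e^+$ be the set of links leaving $\tau_e$;
it is $\{e^d\}$ if $\tau_e=d\in\D$. Put $\E_e=(\{e\}\cup\E_e^+)\cap\E$.

Each $e\in\E$ has a density $\rho_e$ and a buffer capacity
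$B_e\in(0,+\infty]$, and is \emph{congested} if $\rho_e=B_e$. Let
\[
\R=\prod\nolimits_{e\in\E}[0,B_e),\qquad
\Rc=\prod\nolimits_{e\in\E}[0,B_e].
\]
Flows out of $e$ depend only on the local vector
$\rho^e=(\rho_k)_{k\in\E_e}$. Their domain $\R_e^\bullet$ is
$\prod_{k\in\E_e}[0,B_k]$, with the corner $(B_k)_{k\in\E_e}$ removed
unless $\tau_e\in\D$.

\begin{definition}\label{def:policy}
A \emph{distributed routing policy} is a family of continuous functions
$f_{e\to j}:\R_e^\bullet\to[0,+\infty)$, for $e\in\E\cup\E_\O^-$ and
$j\in\E_e^+$, which are locally Lipschitz where no link is congested and
satisfy the following conditions. With $\fout_e=\sum_jf_{e\to j}$, one
has $\fout_{e_v}\equiv\lambda_v$ for $v\in\O$, $\fout_e\le C_e$ for
$e\in\E$, and
\begin{align}
\rho_e=0\ &\Rightarrow\ \fout_e=0, &&e\in\E,\label{eq:empty}\\
\rho_e=B_e\ &\Rightarrow\ \fout_e=C_e, &&e\in\E,\label{eq:full}\\
\rho_j=B_j\ &\Rightarrow\ f_{e\to j}=0, &&j\in\E_e^+\cap\E.
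\label{eq:block}
\end{align}
\end{definition}

A link into a destination may have $C_e=+\infty$; we then allow its
outflow the value $+\infty$ at $\rho_e=B_e$. All other links have finite
capacity by \eqref{eq:full}.

We write $f_{e\to j}(\rho)$ for $f_{e\to j}(\rho^e)$ and put
$\fin_j=\sum_if_{i\to j}$. The \emph{dynamical flow network} is
\begin{equation}\label{eq:ode}
\dot\rho_e=g_e(\rho):=\fin_e(\rho)-\fout_e(\rho),\qquad e\in\E,
\end{equation}
and $g=(g_e)_{e\in\E}$. Each $\rho^\circ\in\R$ is the initial value of a
unique maximal solution in $\R$, defined on an interval $[0,\kappa)$ with
$\kappa=\kappa(\rho^\circ)$. If this solution stays in a compact subset
of $\R$, then $\kappa=+\infty$. An \emph{equilibrium} is a zero of $g$ in
$\R$.

\begin{definition}\label{def:monotone}
A policy is \emph{monotone} if each $f_{e\to j}$ is nondecreasing in
$\rho_k$ for $k\ne j$, and each $\fout_e$ is nonincreasing in $\rho_k$
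for $k\ne e$. A monotone policy is \emph{strongly monotone} if, for all
$e\in\E$ and $j\in\E_e^+$, the flow $f_{e\to j}$ is strictly increasing
in $\rho_e$ for almost every choice of the other local densities
$\rho_k\in(0,B_k)$. It is \emph{everywhere strongly monotone} if this
holds for every such choice.
\end{definition}

\begin{remark}\label{rem:defs}
In \cite{CLS}, monotonicity is expressed by the signs of partial
derivatives almost everywhere. By Fubini's theorem and continuity, this
gives monotonicity as defined here. Strong monotonicity there makes all
these signs strict, and we keep only
$\partial f_{e\to j}/\partial\rho_e>0$. We also drop the assumption that
every node is reachable from an origin. Three conventions of \cite{CLS}
must be read as its proofs and examples use them. The Lipschitz condition
is local, since the flows jump at the removed corner. Condition
\eqref{eq:full} holds as a limit for links into destinations. No
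strictness is asked of the constant functions $\fout_{e_v}$, since
otherwise no policy would be strongly monotone.
\end{remark}

\begin{example}[{\cite[Example~1]{CLS}}]
Let the capacities be finite, let $\gamma_k(\rho_k)$ be locally Lipschitz
and decrease strictly from $1$ to $0$, and put
$Z_e=\sum_{k\in\E_e}\gamma_k$. Take $f_{e_v\to j}=\lambda_v\gamma_j/Z_{e_v}$,
$f_{e\to e^d}=C_e(1-\gamma_e)$, and
$f_{e\to j}=C_e(1-\gamma_e)\gamma_j/Z_e$ in the remaining cases. This
policy is everywhere strongly monotone.
\end{example}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm}
Consider \eqref{eq:ode} under Assumption~\ref{ass}, with a monotone
distributed routing policy $f$. Let
$\Delta=\max_\U\{\lambda_\U-C_\U\}$, the maximum being over all cuts.
\begin{enumerate}
\item[(i)] Let $\Delta<0$. Then each solution stays in a compact subset
of $\R$, so that $\kappa(\rho^\circ)=+\infty$ for all $\rho^\circ\in\R$,
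and an equilibrium exists. If the equilibrium is unique, every solution
converges to it. It is unique if $f$ is everywhere strongly monotone.
\item[(ii)] Let $\Delta>0$, or let $\Delta=0$ and $f$ be strongly
monotone. Then each $\rho^\circ\in\R$ admits a cut $\S$ such that
\[
\lim_{t\uparrow\kappa(\rho^\circ)}\rho_e(t)=B_e
\qquad\text{for all }e\in\E_\S^+.
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~1]{CLS}, except for the word ``everywhere''
in (i). That word cannot be deleted: the policy \eqref{eq:counter} is
strongly monotone in the sense of \cite{CLS}, has $\Delta=-1$, and has
infinitely many equilibria. The proof of \cite[Lemma~1]{CLS} integrates
the strict inequalities along prescribed segments, which may lie in the
exceptional null set, so it too needs strictness on lines. For any
monotone policy with $\Delta<0$, part (i) identifies the exact condition
for a globally attractive equilibrium, namely uniqueness.

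\section{Proofs}\label{sec:proofs}

Throughout, Assumption~\ref{ass} holds, $f$ is monotone, and $\rho(t)$ is
a maximal solution. For an exit link $j$, put $g_j=\fin_j$ and give every
state the entry $x_j=0$. Then, for $x,y\in\R$ and $j\in\E\cup\E_\D^+$,
\begin{gather}
x\le y,\quad x_j=y_j\quad\Longrightarrow\quad g_j(x)\le g_j(y),
\label{eq:K}\\
\sum\nolimits_{j\in\E\cup\E_\D^+}g_j(x)=\lambda_{\V\setminus\D}.
\label{eq:M}
\end{gather}
The first holds term by term, by Definition~\ref{def:monotone}. The
second is conservation of mass. For $x\in\Rc$, let
\[
\S(x)=\{v\in\V\setminus\D:\ x_e=B_e\text{ for all }e\in\E_v^+\}.
\]
The flows out of a link $i$ are defined and continuous at $x$ whenever
$\tau_i\notin\S(x)$, and also whenever $i\in\E$ and $x_i<B_i$.

\subsection{Envelopes of a trajectory}

\begin{lemma}\label{lem:max}
Let $y=\sup_{0\le t<\kappa}\rho(t)$. If $y\notin\R$, then $\S=\S(y)$ is a
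cut and $C_\S\le\lambda_\S$.
\end{lemma}

\begin{proof}
Let $\B=\{e\in\E:y_e=B_e\}$, which is non-empty. The running maximum
$m(t)=\max_{0\le s\le t}\rho(s)$ lies in $\R$ and tends to $y$ as
$t\uparrow\kappa$. Fix $e\in\B$. For $t$ near $\kappa$ we have
$m_e(t)>\rho_e(0)$. Hence $m_e(t)=\rho_e(s)$ for some $s\in(0,t]$, and
$\dot\rho_e(s)\ge0$. Since $\rho(s)\le m(t)$, \eqref{eq:K} gives
\[
g_e(m(t))\ge g_e(\rho(s))\ge0.
\]
Sum over $e\in\B$. The flows within $\B$ cancel, leaving
\[
\sum_{i\in\B,\ j\notin\B}f_{i\to j}(m(t))
\le\sum_{i\notin\B,\ j\in\B}f_{i\to j}(m(t)),
\]
where entry and exit links count as outside $\B$.

Let $t\uparrow\kappa$. On the right, the entry links of the nodes of $\S$
contribute exactly $\lambda_\S$. Every other term is continuous at $y$
and vanishes there by \eqref{eq:block}. On the left, only links $i$ with
$\tau_i\notin\S$ occur. Their flows are continuous at $y$, where by
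\eqref{eq:full} and \eqref{eq:block} link $i$ sends $C_i$ in total and
nothing into $\B$. Therefore
\[
\sum\nolimits_{i\in\B:\ \tau_i\notin\S}C_i\le\lambda_\S.
\]
If $\S$ were empty, the left side would be positive and the right side
zero. So $\S$ is a cut, and the sum includes every link of
$\partial_\S^+$.
\end{proof}

\begin{lemma}\label{lem:limits}
Let $\kappa=+\infty$, $x=\liminf_{t\to\infty}\rho(t)$, and
$y=\limsup_{t\to\infty}\rho(t)$. If $\S(x)=\emptyset$, then $g(x)\le0$,
with $g_e(x)<0$ whenever $x_e=B_e$. If $y\in\R$, then $g(y)\ge0$.
\end{lemma}

\begin{proof}
If $\S(x)=\emptyset$, all flows are continuous at $x$. If $x_e=B_e$, then
$g_e(x)=-C_e$ by \eqref{eq:full} and \eqref{eq:block}. Now let $x_e<B_e$
and suppose that $g_e(x)>0$. Put $z_e(t)=\rho_e(t)$ and
$z_k(t)=\min\{\rho_k(t),x_k\}$ for $k\ne e$. Then
$\dot\rho_e(t)\ge g_e(z(t))$ by \eqref{eq:K}, and $z_k(t)\to x_k$ for
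$k\ne e$. Since $\liminf\rho_e(t)=x_e$, continuity gives an
$\varepsilon>0$ such that, for all large $t$,
\[
\rho_e(t)\le x_e+\varepsilon\quad\Longrightarrow\quad
\dot\rho_e(t)\ge\varepsilon.
\]
So $\rho_e$ eventually stays above $x_e+\varepsilon$, contrary to the
definition of $x_e$. For $y$, reverse the inequalities and use maxima in
place of minima.
\end{proof}

\subsection{Consequences of strong monotonicity}

The next two lemmas are static. They are needed only for the case
$\Delta=0$ and for uniqueness.

\begin{lemma}\label{lem:strict}
Let $f$ be strongly monotone, and let $x\in\Rc$ satisfy
$\S(x)=\emptyset$ and $g(x)\le0$. If $0<x_e<B_e$, then all entries of
$x^e$ are positive and $\fout_e(x)<C_e$.
\end{lemma}

\begin{proof}
Let $\Z=\{j\in\E_e:x_j=0\}$ and
\[
h=\sum\nolimits_{j\in\Z}f_{e\to j}
=\fout_e-\sum\nolimits_{j\in\E_e^+\setminus\Z}f_{e\to j}.
\]
The links of $\Z$ have no outflow at $x$, so $g(x)\le0$ forces $h(x)=0$.
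By its two expressions, $h$ is nondecreasing in the densities outside
$\Z$ and nonincreasing in those in $\Z$. Hence $h$ vanishes on the
non-empty open box where $0<\rho_k<x_k$ for $k\in\E_e\setminus\Z$ and
$0<\rho_k<B_k$ for $k\in\Z$. Strong monotonicity then forces
$\Z=\emptyset$. Likewise, $\fout_e(x)=C_e$ would make $\fout_e$ constant
on the non-empty open box where $x_e<\rho_e<B_e$ and $0<\rho_k<x_k$ for
$k\in\E_e\setminus\{e\}$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:unique}
If $f$ is everywhere strongly monotone, there is at most one equilibrium.
\end{lemma}

\begin{proof}
Suppose that $x,y$ are equilibria and that $\A=\{e:x_e<y_e\}$ is
non-empty. Put $z=\min\{x,y\}$. By \eqref{eq:K},
$g_j(z)\le g_j(x)=0=g_j(y)$ for $j\in\A$, and $g_j(z)\le g_j(y)$ for all
other $j\in\E\cup\E_\D^+$. By \eqref{eq:M}, all these are equalities.

By Assumption~\ref{ass}, some $e\in\A$ has a downstream link $j\notin\A$,
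possibly an exit link. The entries of $y^e$ are positive by
Lemma~\ref{lem:strict}, so lowering $y_e$ to $z_e$ strictly decreases
$f_{e\to j}$. Since $z_j=y_j$, neither this step nor lowering the other
entries to those of $z$ increases any term of $g_j$. Thus
$g_j(z)<g_j(y)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

(i) Since $\Delta<0$, Lemma~\ref{lem:max} gives $\sup_t\rho(t)\in\R$. So
the solution stays in a compact subset of $\R$, $\kappa=+\infty$, and its
lower and upper limits $x\le y$ lie in $\R$. We have
$g_j(x)\le0\le g_j(y)$ for $j\in\E$ by Lemma~\ref{lem:limits}, and
$g_j(x)\le g_j(y)$ for exit links by \eqref{eq:K}. By \eqref{eq:M}, all
these are equalities, so $x$ and $y$ are equilibria. If the equilibrium
is unique, then both equal it and $\rho(t)$ converges to it.
Lemma~\ref{lem:unique} gives the last claim.

(ii) First let $\kappa<+\infty$. Then $y=\sup_t\rho(t)\notin\R$, so
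$\S=\S(y)$ is a cut by Lemma~\ref{lem:max}. The inflows $\fin_e$,
$e\in\E$, are bounded by a constant $K$. Hence $\rho_e(t)-Kt$ is
nonincreasing and $\rho_e(t)$ has a limit as $t\uparrow\kappa$. For
$e\in\E_\S^+$ the supremum $y_e=B_e$ is not attained, so this limit is
$B_e$.

Now let $\kappa=+\infty$ and $x=\liminf_{t\to\infty}\rho(t)$. If $\S(x)$
is non-empty, it is the required cut. Suppose that it is empty, and let
$\U$ attain $\Delta$. The links of $\E_\U^+$ receive at least
$\lambda_\U$ from outside and lose only the outflow of $\partial_\U^+$.
By Lemma~\ref{lem:limits},
\[
0\ge\sum_{e\in\E_\U^+}g_e(x)
\ge\lambda_\U-\sum_{e\in\partial_\U^+}\fout_e(x)\ge\Delta.
\]
This is absurd if $\Delta>0$. If $\Delta=0$, equality holds throughout.
Choose $e\in\partial_\U^+$, which exists by Assumption~\ref{ass}. Then
$g_e(x)=0$ and $\fout_e(x)=C_e$. The first gives $x_e<B_e$ by
Lemma~\ref{lem:limits}, and the second gives $x_e>0$ by
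\eqref{eq:empty}. This contradicts Lemma~\ref{lem:strict}.\hfill$\square$

\begin{remark}
Like its original, Theorem~\ref{thm} asserts attractivity. Lyapunov
stability of any equilibrium $\rho^*$ follows from \eqref{eq:K} and
\eqref{eq:M} by the argument of Crandall and Tartar \cite{CT}. Put
$\A=\{e:\rho_e(t)>\rho_e^*\}$ and $z=\min\{\rho(t),\rho^*\}$. Using
\eqref{eq:K} outside $\A$ together with \eqref{eq:M}, and then
\eqref{eq:K} on $\A$, we get
\[
\sum_{e\in\A}g_e(\rho(t))\le\sum_{e\in\A}g_e(z)
\le\sum_{e\in\A}g_e(\rho^*)=0.
\]
So $\sum_e(\rho_e(t)-\rho_e^*)^+$ is nonincreasing, and by symmetry so is
$\sum_e(\rho_e^*-\rho_e(t))^+$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The dichotomy for monotone distributed routing follows from the sign of
the drift at three envelopes of a trajectory. The running maximum
produces the cut. The lower and upper limits reduce convergence and
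long-run overload to statements about a single vector of densities.
Lipschitz continuity serves only to make the dynamics well posed.

It would be interesting to know whether the same envelopes also give a
short proof of the growth rates in \cite[Proposition~2]{CLS}.

\end{document}
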